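\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}
\DeclareMathOperator{\logit}{logit}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Short Derivation of the Efficient Score for the Survival Odds Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the proportional odds model for right-censored data with a binary treatment and an unrestricted effect of time and covariates. Rava, Bradic and Xu described its efficient score through an integro-differential equation. We give a short proof of their result, with two boundary corrections that we show to be necessary. The proof uses the fact that the model is partially linear on the scale of log hazard plus cumulative hazard. It also shows that the equation has a unique solution, with no positivity condition on treatment or censoring.
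\end{abstract}

\section{Introduction}

The survival odds ratio compares treatment groups without conditioning on survival, and so avoids a well-known objection to the hazard ratio \citep{hernan}. It is constant in time under the proportional odds model \citep{bennett,murphy,chen}. \citet{rava} allowed time and the baseline covariates to enter this model in an arbitrary way. Their main result describes the nuisance tangent space, its orthogonal complement and the efficient score. Their derivation expands the covariance of two scores and integrates by parts. It does not address whether the proposed tangent space is closed, or whether the resulting equation determines the projection.

Related results are known for transformation models in which the transformation does not depend on covariates; see \citet{bickel} and \citet{wu} for uncensored data. The closest is Proposition~2.1 of \citet{dabrowska}, which allows censoring and corresponds to the present problem at a single value of the covariates. There the projection is built from a Volterra equation and the resolvent of a Fredholm kernel, under an integrability condition that is checked separately for odds models.

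In this paper we replace that construction by two observations. The log hazard plus the cumulative hazard is linear in the treatment, and the derivative $B$ of this change of scale satisfies $\|f\|\le\|Bf\|\le3\|f\|$. The inequality takes a few lines to prove. The tangent space can then be read off, it is closed, and one interchange of integrals gives the equation for the projection. No integral equation theory is needed.

The statement printed in \citet{rava} omits an initial condition and has one wrong limit of integration, and it fails when the treatment has an effect (Proposition~\ref{prop}). We prove all three parts of their result with these two points corrected, in the same model.

\subsection{Model and notation}

Let $A\in\{0,1\}$ be the treatment and $Z$ the covariates. The failure time $T$ and the censoring time $C$ are independent given $(A,Z)$, with conditional hazards $\lambda,\lambda_c$ and survival functions $S,S_c$. Follow-up ends at $\tau<\infty$. We observe $(X,\delta,A,Z)$, where $X=\min(T,C,\tau)$ and $\delta=1\{X=T\}$. Put $Y(t)=1\{X\ge t\}$ and $M(t)=\delta1\{X\le t\}-\int_0^tY\lambda\,du$, and let $M_c$ be the corresponding martingale for $C$. We often suppress arguments.

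The model is
\begin{equation}\label{model}
\logit S(t\mid A,Z)=\beta A-\log R(t,Z),\qquad R(t,Z)=\int_0^t r(u,Z)\,du,
\end{equation}
where $r(\cdot,Z)$ is an unknown positive integrable function on $[0,\tau]$. This is the parametrization of \citet{chen} and \citet{rava}; the value $R(0,Z)=0$ is forced by $S(0\mid A,Z)=1$. With $D=e^{\beta A}+R$ we have $S=e^{\beta A}/D$ and $\lambda=r/D$. Taking the logarithm of $\lambda/S$ gives
\begin{equation}\label{linear}
\log\lambda(t\mid A,Z)+\int_0^t\lambda(u\mid A,Z)\,du=\log r(t,Z)-\beta A .
\end{equation}

Let $\F$ be the $L_2$ space of functions $f(t,A,Z)$ with norm
\[
\|f\|^2=E\int_0^X f^2\lambda\,dt=E\{\delta f(X,A,Z)^2\},
\]
and let $\G$ be its closed subspace of functions of $(t,Z)$ alone. Functions of $(t,Z)$, and equations between them, are considered almost everywhere on the set where $P(X\ge t\mid Z)>0$.

\section{Semiparametrically efficient score}

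As in \citet{tsiatis}, the nuisance tangent space $\mathbf\Lambda$ is the closed linear span of the scores of smooth submodels for $R$, for $\lambda_c$ and for the law of $(A,Z)$. The efficient score $S_{\rm eff}$ is the projection $\Pi\{S_\beta\mid\mathbf\Lambda^\perp\}$ of the score for $\beta$, taken in the space $L_2^0$ of square-integrable mean-zero functions of the data.

The failure hazard contributes $\delta\log\lambda(X)-\int_0^X\lambda\,dt$ to the log likelihood. A submodel $\lambda_\gamma$ therefore has score $\int_0^\tau f\,dM$, where $f=\partial_\gamma\log\lambda_\gamma|_{\gamma=0}$. Smoothness means that this derivative exists, that one may differentiate under the time integral, and that the information $\|f\|^2$ is finite.

We use two general facts on right-censored data, neither of which involves model \eqref{model} \citep[Section~3.1, in particular Lemma~3.2 and Proposition~3.1]{nan}. First, $f\mapsto\int_0^\tau f\,dM$ is an isometry of $\F$ into $L_2^0$. Second, there is an orthogonal decomposition
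\begin{equation}\label{decomp}
L_2^0=\Big\{\int_0^\tau f\,dM:f\in\F\Big\}\oplus\Lambda_{2s}\oplus\Lambda_{3s}.
\end{equation}
Here $\Lambda_{2s}=\{\int_0^\tau\alpha(t,A,Z)\,dM_c:E\int_0^X\alpha^2\lambda_c\,dt<\infty\}$ and $\Lambda_{3s}=\{b(A,Z)\in L_2^0\}$ are the tangent spaces for $\lambda_c$ and for the law of $(A,Z)$.

Call $h_1(t,Z)$ \emph{admissible} if $h_1=\int_0^t gr\,du$ for some $g\in\G$. Equivalently, $h_1$ is absolutely continuous in $t$, $h_1(0,Z)=0$ and $\|\partial_th_1/r\|<\infty$.

\begin{lemma}\label{lem1}
In model \eqref{model}, $\mathbf\Lambda=\Lambda_{1s}\oplus\Lambda_{2s}\oplus\Lambda_{3s}$, where $\Lambda_{1s}$ is the closed space
\begin{equation}\label{tangent}
\Lambda_{1s}=\left\{\int_0^\tau\left(\frac{\partial_th_1}{e^{\beta A}\lambda}-\frac{h_1}{e^{\beta A}}\right)S\,dM\;:\;h_1(t,Z)\text{ admissible}\right\}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem2}
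For every $h(t,A,Z)$ with $hS\in\F$, the equation
\begin{equation}\label{ide}
\partial_th_0-mh_0-q-v\int_t^\tau(w\,\partial_uh_0-kh_0)\,du=0,
\end{equation}
whose coefficients are listed in Appendix~A, has exactly one admissible solution $h_0(t,Z)$. For this solution,
\begin{equation}\label{proj}
\Pi\Big\{\int_0^\tau hS\,dM\;\Big|\;\mathbf\Lambda^\perp\Big\}
=\int_0^\tau\left(h-\frac{\partial_th_0}{e^{\beta A}\lambda}+\frac{h_0}{e^{\beta A}}\right)S\,dM .
\end{equation}
As $h$ varies, these variables make up all of $\mathbf\Lambda^\perp$.
\end{lemma}

\begin{theorem}\label{thm}
Let $h_0$ be the admissible solution of \eqref{ide} for $h=-A$. The efficient score for $\beta$ is
\begin{equation}\label{eff}
S_{\rm eff}=\int_0^\tau\left(-A-\frac{\partial_th_0}{e^{\beta A}\lambda}+\frac{h_0}{e^{\beta A}}\right)S\,dM .
\end{equation}
Moreover $V/9\le E(S_{\rm eff}^2)\le V$, where $V=E\{\delta\operatorname{var}(A\mid X,\delta,Z)\}$.
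\end{theorem}

Appendix~B contains the proofs.

The formulas printed in \citet{rava} differ from these in two ways. They leave the values $h_1(0,Z)$ and $h_0(0,Z)$ free, and they have $\int_0^t$ in place of $-\int_t^\tau$, both in \eqref{ide} and in the coefficient $q$. The second difference comes from a boundary term at $\tau$ that is lost in their integration by parts. The next result shows that the changes cannot be avoided. It is proved in Appendix~C and is not used in the proofs of the results above.

\begin{proposition}\label{prop}
If $\beta=0$, the solution in Lemma~\ref{lem2} also solves the printed equation. Suppose instead that $\beta\ne0$ and that $0<P(A=1\mid Z)<1$ with positive probability. Then:
\begin{enumerate}
\item[(i)] $S_\beta\notin\mathbf\Lambda$, but $S_\beta$ belongs to the set in \eqref{tangent} if $h_1(0,Z)$ is left free;
\item[(ii)] no solution of the printed equation with $h=-A$, whatever its initial value, gives the integrand of the efficient score.
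\end{enumerate}
\end{proposition}

\section{Final remarks}

\citet{rava} point to the solution of the integro-differential equation as a major obstacle to using the efficient score. Our bounds imply that plain iteration solves \eqref{ide}. Start from $h^{(0)}=0$ and set
\[
\partial_th^{(n+1)}=mh^{(n)}+q+v\int_t^\tau\big(w\,\partial_uh^{(n)}-kh^{(n)}\big)\,du,\qquad h^{(n+1)}(0,Z)=0 .
\]
To see that this converges, let $K:\G\to\F$ be the restriction of $B^{-1}$, in the notation of the Appendix. The inner product on $\G$ is $E\int_0^\tau g\tilde g\,r\mu_1\,dt$, so \eqref{fubini} says that $K^*\rho=\Phi/\mu_1$. The left side of \eqref{ide} is thus $-rK^*\rho$. In terms of $g_n=\partial_th^{(n)}/r$, the iteration reads $g_{n+1}=g_n+K^*(hS-Kg_n)$. Lemma~\ref{lem3} gives $I/9\le K^*K\le I$. Hence each step multiplies the error $\|g_n-\partial_th_0/r\|$ by at most $8/9$, whatever the values of $\beta$ and the nuisance parameters.

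Our results concern the score at a given distribution. We do not study the estimator of $\beta$ obtained by substituting estimates of the nuisance parameters.

\section*{Appendix}

\subsection*{Appendix A. Formulas}

Define the following functions of $(t,Z)$, whose second forms follow from $E(Y\mid A,Z)=SS_c$:
\begin{align*}
\mu_j&=E(YD^{-j}\mid Z)=E(S_c\,e^{\beta A}D^{-j-1}\mid Z),\\
\nu_j&=E(YhSD^{-j}\mid Z)=E(hS_c\,e^{2\beta A}D^{-j-2}\mid Z).
\end{align*}
The coefficients in \eqref{ide} are
\[
v=\frac r{\mu_1},\qquad m=v\mu_2,\qquad w=\mu_2,\qquad k=r\mu_3,\qquad q=v\Big(\nu_1-\int_t^\tau r\nu_2\,du\Big).
\]
The first four are exactly those of \citet{rava}.

\subsection*{Appendix B. Proofs of the main results}

If $\log\lambda$ has derivative $f$ along a submodel, the left side of \eqref{linear} has derivative
\[
Bf=f+\int_0^tf\lambda\,du .
\]
Lemma~\ref{lem3} in Appendix~C shows that $B$ is a bounded operator on $\F$ with bounded inverse
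\begin{equation}\label{inverse}
B^{-1}g=g-\frac1D\int_0^tgr\,du .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem1}]
Along a smooth submodel for $R$, \eqref{linear} gives $Bf=\partial_\gamma\log r_\gamma|_{\gamma=0}\in\G$. Every bounded $g\in\G$ arises in this way, from $r_\gamma=(1+\gamma g)r$, and such $g$ are dense in $\G$. Since $B$ is a linear homeomorphism, the closed span of the integrands $f$ is $B^{-1}\G$. By \eqref{inverse}, this space consists of the functions $\partial_th_1/r-h_1/D$ with $h_1$ admissible, which are the integrands in \eqref{tangent}. The isometry and \eqref{decomp} finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem2}]
For admissible $h_0$, let $\rho=hS-B^{-1}(\partial_th_0/r)$ be the integrand on the right of \eqref{proj}. Since $B^{-1}\G$ is closed and $B^{-1}$ is injective, exactly one admissible $h_0$ makes $\rho$ orthogonal to $B^{-1}\G$. By Lemma~\ref{lem1} and \eqref{decomp}, this $h_0$ satisfies \eqref{proj}, and these projections exhaust $\mathbf\Lambda^\perp$.

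It remains to identify orthogonality with \eqref{ide}. Put
\[
\rho_j=E(Y\rho D^{-j}\mid Z)=\nu_j-\mu_j\,\partial_th_0/r+\mu_{j+1}h_0,\qquad \Phi=\rho_1-\int_t^\tau r\rho_2\,du ,
\]
so that the left side of \eqref{ide} is $-v\Phi$. For $g\in\G$, \eqref{inverse} and Fubini's theorem give
\begin{equation}\label{fubini}
\langle\rho,B^{-1}g\rangle=E\int_0^\tau\Big(gr\rho_1-r\rho_2\int_0^tgr\,du\Big)dt=E\int_0^\tau gr\,\Phi\,dt .
\end{equation}
The integrals converge absolutely by the Cauchy--Schwarz inequality, because $D^{-1}\int_0^t|g|r\,du=|g|-B^{-1}|g|$ lies in $\F$. Taking $g=\operatorname{sign}\Phi$ shows that \eqref{fubini} vanishes for all $g\in\G$ if and only if $\Phi=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Differentiating \eqref{linear} in $\beta$ gives $Bf=-A$, so $f=-AS$ by \eqref{inverse}. Thus $S_\beta=-\int_0^\tau AS\,dM$, and \eqref{eff} is \eqref{proj} with $h=-A$. Finally, $E(S_{\rm eff}^2)=\min_{g\in\G}\|B^{-1}(A-g)\|^2$ and $V=\min_{g\in\G}\|A-g\|^2$, so the bounds follow from Lemma~\ref{lem3}.
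\end{proof}

\subsection*{Appendix C. Additional results}

The upper bound in the next lemma is a consequence of a form of Hardy's inequality, which is familiar from the operator calculus for hazards \citep{ritov,efron,nan}. We prove it directly.

\begin{lemma}\label{lem3}
The operator $B$ is a bijection of $\F$ with inverse \eqref{inverse}, and $\|f\|\le\|Bf\|\le3\|f\|$.
\end{lemma}

\begin{proof}
Write $F(t)=\int_0^tf\lambda\,du$, so that $Bf=f+F$. For $f\in\F$, the definition of $M$ gives
\[
F(X)=\delta f(X)-\int_0^\tau f\,dM .
\]
Each term on the right has second moment $\|f\|^2$. Hence $\|F\|\le\{EF(X)^2\}^{1/2}\le2\|f\|$, which proves the upper bound.

For any $f$ with $f\lambda$ integrable on $[0,X]$, we have $\int_0^X2fF\lambda\,dt=F(X)^2\ge0$, and so
\[
\int_0^X(f+F)^2\lambda\,dt\ge\int_0^Xf^2\lambda\,dt .
\]
Taking expectations proves the lower bound, without assuming that $f\in\F$.

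Given $g\in\F$, the function $F=D^{-1}\int_0^tgr\,du$ satisfies $F(0)=0$ and $\partial_tF=(g-F)\lambda$ on $[0,X]$. Thus $f=g-F$ solves $Bf=g$, and $f\in\F$ by the lower bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Checking $A=0$ and $A=1$ gives
\begin{equation}\label{identity}
1/D=S-(1-e^{-\beta})AS .
\end{equation}
After division by $-v$, the printed equation is $\rho_1+\int_0^tr\rho_2\,du=0$, that is,
\[
\Phi+c(Z)=0,\qquad c(Z)=\int_0^\tau r\rho_2\,du .
\]
It involves $h_0$ only through $\rho=hS-\partial_th_0/r+h_0/D$. Let $\rho$ be the integrand of the projection \eqref{proj}. Then $\Phi=0$, so the printed equation holds if and only if $c=0$. For bounded $b(Z)$, the function $bS=B^{-1}b$ is orthogonal to $\rho$, and \eqref{identity} yields
\begin{equation}\label{defect}
E\{b(Z)c(Z)\}=\langle\rho,b/D\rangle=(1-e^{-\beta})\langle\rho,-bAS\rangle .
\end{equation}
If $\beta=0$, this gives $c=0$, which is the first claim.

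Now assume the hypotheses of the second claim. When $0<P(A=1\mid Z)<1$, observed failures have positive density in both arms for small $t$. Hence $V>0$, so $E(S_{\rm eff}^2)>0$ and $S_\beta\notin\mathbf\Lambda$. On the other hand, $h_1=-(1+R)/(1-e^{-\beta})$ has $\partial_th_1/r-h_1/D=-AS$ by \eqref{identity}. This proves (i). Taking $h=-A$ and $b=1$ in \eqref{defect} gives $E\{c(Z)\}=(1-e^{-\beta})E(S_{\rm eff}^2)\ne0$, which proves (ii).
\end{proof}

\end{document}
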